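\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}

\newcommand{\bW}{\mathbf{W}}
\newcommand{\bS}{\mathbf{S}}
\newcommand{\bF}{\mathbf{F}}
\newcommand{\bT}{\mathbf{T}}
\newcommand{\bG}{\mathbf{G}}
\newcommand{\bU}{\mathbf{U}}
\newcommand{\bL}{\mathbf{L}}
\newcommand{\bM}{\mathbf{M}}
\newcommand{\bP}{\mathbf{P}}
\newcommand{\bQ}{\mathbf{Q}}
\newcommand{\bR}{\mathbf{R}}
\newcommand{\bV}{\mathbf{V}}
\newcommand{\I}{\mathrm{I}}
\newcommand{\diag}{\operatorname{diag}}

\begin{document}

\title{Weakly Common Components of Riemannian Composite Operators: A Short Proof Using Divided Differences}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Two diffusion operators can be compared through their Riemannian mean and their Riemannian difference. Shnitzer, Wu and Talmon showed that if the two eigenbases are $\epsilon$-close, then each basis vector is an eigenvector of the difference operator up to a residual $O(\epsilon)$, with a constant that involves spectral gaps and small eigenvalues. In this paper, we give a short, self-contained proof of their theorem. It has two ingredients: (i) an \emph{exact identity} for the residual, and (ii) a \emph{scalar bound} on the slopes of the chords of $\sqrt{x}\log x$. No perturbation theory of eigenvalues or eigenvectors is used. The proof also replaces the original constant by $1/2$, and we show that this value is optimal.
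\end{abstract}

\section{Introduction}

Diffusion operators \cite{CL} encode the geometry of a dataset in a symmetric positive-definite (SPD) matrix whose eigenvalues lie in $(0,1]$. To compare two such matrices $\bW_1,\bW_2\in\mathbb{R}^{N\times N}$, Shnitzer, Wu and Talmon \cite{SWT} use the composite operators
\begin{align}
\bS&=\bW_1^{1/2}\big(\bW_1^{-1/2}\bW_2\bW_1^{-1/2}\big)^{1/2}\bW_1^{1/2},\label{eq:S}\\
\bF&=\bS^{1/2}\log\big(\bS^{-1/2}\bW_1\bS^{-1/2}\big)\bS^{1/2},\label{eq:F}
\end{align}
which serve as the low-pass and the high-pass filter of a multi-resolution analysis.

The main theorem of their spectral analysis \cite[Theorem 4]{SWT} describes the action of $\bF$ on \emph{weakly common components}, that is, on eigenvectors that the two matrices share only approximately. For $k=1,2$, let $\bU_k$ be an orthogonal matrix with columns $\psi_1^{(k)},\dots,\psi_N^{(k)}$, let $\bL_k=\diag(\lambda_1^{(k)},\dots,\lambda_N^{(k)})$, and suppose that
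\begin{equation}\label{eq:setting}
\bW_k=\bU_k\bL_k\bU_k^\top,\qquad \bU_2=\bU_1+\epsilon\mathbf{A},\qquad \|\mathbf{A}\|=1.
\end{equation}
Let the ratios $\ell_i=\lambda_i^{(2)}/\lambda_i^{(1)}$ lie in $[c^{-1},c]$, and set $\gamma_i=\min_{m:\,\ell_m\ne\ell_i}|\ell_i-\ell_m|$. The theorem states that for each $j$ and sufficiently small $\epsilon>0$,
\begin{equation}\label{eq:residual}
r_j:=\bigg\|\bigg(\bF-\frac12\sqrt{\lambda_j^{(1)}\lambda_j^{(2)}}\,\log\bigg(\frac{\lambda_j^{(1)}}{\lambda_j^{(2)}}\bigg)\I\bigg)\psi_j^{(1)}\bigg\|_2=O(\epsilon),
\end{equation}
with an implied constant controlled by
\begin{equation}\label{eq:C}
C=\frac{\sqrt c\,\log c}{\min_i\Big(\gamma_i\sqrt{\lambda_i^{(1)}}\Big)}.
\end{equation}

In this work, we prove the stronger bound $r_j\le\epsilon/2$ under the same hypotheses. We write the residual vector exactly as a matrix times $\psi_j^{(1)}-\psi_j^{(2)}$. This difference already supplies the factor $\epsilon$, so by continuity it suffices to bound the matrix at $\epsilon=0$, where it is diagonal in the common eigenbasis.

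Section \ref{sec:related} discusses earlier work, and Section \ref{sec:prelim} recalls basic facts about matrix functions. Section \ref{sec:toy} works out a $2\times2$ example that shows what bounds can be expected. Section \ref{sec:analysis} contains the proof, which relies only on Section \ref{sec:prelim}, and Section \ref{sec:conc} concludes. Appendix \ref{app} treats perturbations of any size and corrects the companion statement for $\bS$ in \cite[Theorem 3]{SWT}.

\section{Related work}\label{sec:related}

\subsection{Common components of composite operators}

Katz, Lederman and Talmon \cite{KLT} showed that a common eigenvector of $\bW_1$ and $\bW_2$ remains an eigenvector along the geodesic joining them. They also give an analogue of \eqref{eq:residual} for points on this geodesic, again with a gap-dependent constant. The operator $\bF$ was analyzed in \cite{SWT} and later applied to feature selection in \cite{CSKT}. Arbel, Steinerberger and Talmon \cite{AST} study the converse problem of detecting nearly common eigenvectors, using a different interpolation.

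The closest argument to ours is in \cite{SWT} itself. To treat $\bS$, its authors apply the factorization $x-\ell=(\sqrt x+\sqrt\ell)(\sqrt x-\sqrt\ell)$ to $\bW_2\bW_1^{-1}$. Their computation amounts to the case $h(x)=\sqrt x$ of our Theorem \ref{thm:identity}, and it is our starting point. They regard this step as specific to the square root, and take another route for $\bF$. There they split the residual into two terms, expand both in the eigenbasis of $\bW_1^{-1/2}\bW_2\bW_1^{-1/2}$, and estimate the resulting sums through first-order expansions of all the eigenpairs of that matrix. The gaps $\gamma_i$ enter through these expansions, and repeated ratios call for eigenprojections. Our observation is that the factorization is available for every differentiable function, which makes all of these steps unnecessary. We know of no other proof of \eqref{eq:residual}--\eqref{eq:C} in the literature.

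\subsection{Perturbation of matrix functions}

Divided differences are a classical tool for matrix functions, notably in the work of Loewner and in the Daleckii--Krein derivative formula; see \cite[Chapter V]{B}. The derivative of the geometric mean $\bS$ is computed in \cite{GM}. Smoothness of $\bF$ alone gives $r_j=O(\epsilon)$ with an unspecified constant, so the substance of the theorem lies in the control of that constant. We obtain this control without differentiating any matrix function.

\section{Preliminaries}\label{sec:prelim}

Throughout, $\|\cdot\|$ is the operator norm induced by the Euclidean norm $\|\cdot\|_2$. The matrices $\bW_1$ and $\bW_2$ are SPD with eigenvalues in $(0,1]$, which covers the normalization $\|\bW_k\|=1$ of \cite{SWT}.

\subsection{Matrix Functions}\label{sub:functions}

For a function $h$ on $(0,\infty)$ and a matrix $\bM=\bV\diag(\mu_i)\bV^{-1}$ with all $\mu_i>0$, we set $h(\bM)=\bV\diag(h(\mu_i))\bV^{-1}$, as usual. This definition respects sums, products and similarity. In particular, for SPD matrices $\bP$ and $\bQ$,
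\begin{equation}\label{eq:similar}
h(\bQ\bP^{-1})\,\bP=\bP^{1/2}\,h\big(\bP^{-1/2}\bQ\bP^{-1/2}\big)\,\bP^{1/2}.
\end{equation}
If $h$ is continuous, then $\bM\mapsto h(\bM)$ is continuous on SPD matrices, since by the Weierstrass approximation theorem it is a locally uniform limit of polynomials in $\bM$. By \eqref{eq:similar}, $h(\bQ\bP^{-1})$ is then continuous in $\bQ$.

For a differentiable $h$, we write
\[
h[x,y]=\frac{h(x)-h(y)}{x-y}\quad(x\ne y),\qquad h[y,y]=h'(y).
\]
This divided difference is symmetric, and it is continuous in each variable.

\subsection{Equivalent Forms of the Operators}

Set $\bT=\bW_2\bW_1^{-1}$. By \eqref{eq:S} and \eqref{eq:similar}, $\bS=\bT^{1/2}\bW_1$, so that $\bW_1\bS^{-1}=\bT^{-1/2}$. By \eqref{eq:F} and \eqref{eq:similar}, $\bF=\log(\bW_1\bS^{-1})\bS$. (These standard forms are also used in \cite{SWT}.) Combining them gives
\begin{equation}\label{eq:forms}
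\bS=\bT^{1/2}\bW_1,\qquad \bF=f(\bT)\bW_1,\qquad\text{where } f(x)=-\tfrac12\sqrt x\,\log x.
\end{equation}

\section{Illustrative Toy Example}\label{sec:toy}

Let $0<\eta<1$, let $\bR_\theta$ be the rotation of the plane by an angle $0<\theta<\pi/2$, and take
\[
\bW_1=\diag(1,\eta),\qquad \bW_2=\bR_\theta\bW_1\bR_\theta^\top.
\]
Then \eqref{eq:setting} holds with $\bU_1=\I$, $\bU_2=\bR_\theta$ and $\epsilon=2\sin(\theta/2)$. The matrix $\bT$ has determinant $1$ and trace $2+(1-\eta)^2\sin^2\theta/\eta$. Its eigenvalues are therefore $e^{\pm2s}$, where $2\sinh s=(1-\eta)\sin\theta/\sqrt\eta$. At these two points, $\sqrt x=(1+x)/(2\cosh s)$ and $f(x)=s(1-x)/(2\sinh s)$. Hence \eqref{eq:forms} gives
\[
\bS=\frac{\bW_1+\bW_2}{2\cosh s},\qquad \bF=\frac{s\,(\bW_1-\bW_2)}{2\sinh s},\qquad r_1=\frac{s\,(1-\eta)\sin\theta}{2\sinh s}.
\]
We record two limits:
\begin{align}
r_1/\epsilon&\to(1-\eta)/2 &&\text{as $\theta\to0$ with $\eta$ fixed},\label{eq:limit1}\\
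\bS,\,\bF&\to0 &&\text{as $\eta\to0$ with $\theta$ fixed}.\label{eq:limit2}
\end{align}

\section{Spectral Analysis}\label{sec:analysis}

\subsection{Strictly Common Components and the Residual Identity}

We start with an identity that holds for any two eigenvectors, whether or not they are close.

\begin{theorem}\label{thm:identity}
Let $\bW_k\psi^{(k)}=\lambda^{(k)}\psi^{(k)}$ be an eigenpair for $k=1,2$, and set $\ell=\lambda^{(2)}/\lambda^{(1)}$. Let $h$ be differentiable on $(0,\infty)$, and set $g(x)=h[x,\ell]$. Then
\begin{equation}\label{eq:identity}
\big(h(\bT)\bW_1-\lambda^{(1)}h(\ell)\I\big)\psi^{(1)}=g(\bT)\big(\bW_2-\lambda^{(2)}\I\big)\big(\psi^{(1)}-\psi^{(2)}\big).
\end{equation}
\end{theorem}

\begin{proof}
We have $h(x)-h(\ell)=g(x)(x-\ell)$ and $\lambda^{(1)}\bT\psi^{(1)}=\bW_2\psi^{(1)}$. So the left-hand side equals
\[
\lambda^{(1)}\big(h(\bT)-h(\ell)\I\big)\psi^{(1)}=\lambda^{(1)}g(\bT)(\bT-\ell\I)\psi^{(1)}=g(\bT)\big(\bW_2-\lambda^{(2)}\I\big)\psi^{(1)}.
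\]
This is the right-hand side, because $(\bW_2-\lambda^{(2)}\I)\psi^{(2)}=0$.
\end{proof}

For a strictly common component, $\psi^{(1)}=\psi^{(2)}$, the right-hand side of \eqref{eq:identity} vanishes. By \eqref{eq:forms}, such a vector is an eigenvector of $\bS$ and of $\bF$, with the respective eigenvalues
\begin{equation}\label{eq:eigs}
\lambda^{(\bS)}:=\sqrt{\lambda^{(1)}\lambda^{(2)}},\qquad
\lambda^{(\bF)}:=\lambda^{(1)}f(\ell)=\frac12\sqrt{\lambda^{(1)}\lambda^{(2)}}\,\log\frac{\lambda^{(1)}}{\lambda^{(2)}}.
\end{equation}
This recovers \cite[Theorems 1 and 2]{SWT}, the first of which is due to \cite{KLT}.

\subsection{Weakly Common Components}

We now turn to the main theorem.

\begin{theorem}\label{thm:main}
Let $\bL_1$ and $\bL_2$ be diagonal matrices with diagonal entries in $(0,1]$. There is an $\epsilon_0>0$, depending only on $\bL_1$ and $\bL_2$, such that whenever \eqref{eq:setting} holds with $0<\epsilon\le\epsilon_0$, the residuals defined in \eqref{eq:residual} satisfy
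\[
r_j\le\tfrac12\big\|\psi_j^{(1)}-\psi_j^{(2)}\big\|_2\le\frac\epsilon2,\qquad j=1,\dots,N.
\]
\end{theorem}

In the terminology of \cite{SWT}, each $\psi_j^{(1)}$ is an $(\epsilon/2)$-pseudo-eigenvector of $\bF$. The ratios $\ell_i$ need not be distinct.

\begin{proof}
After conjugating by $\bU_1$, we may assume that $\bU_1=\I$. Fix $j$ and let $g(x)=f[x,\ell_j]$. By \eqref{eq:forms} and \eqref{eq:identity},
\[
r_j=\big\|\bG\big(\psi_j^{(1)}-\psi_j^{(2)}\big)\big\|_2,\qquad \bG:=g(\bT)\big(\bW_2-\lambda_j^{(2)}\I\big),
\]
and $\|\psi_j^{(1)}-\psi_j^{(2)}\|_2\le\|\bU_2-\I\|=\epsilon$. By Section \ref{sub:functions}, $\bG$ is a continuous function of $\bU_2$. Since there are finitely many $j$, it suffices to show that $\|\bG\|<1/2$ at $\bU_2=\I$. There $\bG$ is diagonal, with entries
\[
f[\ell_i,\ell_j]\big(\lambda_i^{(2)}-\lambda_j^{(2)}\big),\qquad i=1,\dots,N.
\]

To bound these entries, we claim that
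\begin{equation}\label{eq:chord}
-\frac12\le f[x,y]\le\frac{\max\{f(y),0\}}{y}\le\frac1{ey}\qquad\text{for }0<x\le y.
\end{equation}
By continuity, we may assume that $x<y$. The first inequality follows from the mean value theorem, since $-f'(t)=(1+\log\sqrt t)/(2\sqrt t)\le1/2$. For the second, $f(x)\ge-\frac12\sqrt x\log y$ gives
\[
f[x,y]\le\frac{-\frac12(\sqrt y-\sqrt x)\log y}{y-x}=\frac{f(y)}{y+\sqrt{xy}}.
\]
The third holds because $f(u^2)=-u\log u\le1/e$ for $u>0$.

Now let $x\le y$ be the numbers $\ell_i,\ell_j$ in increasing order. Since $\lambda_m^{(2)}=\ell_m\lambda_m^{(1)}\le\ell_m$ for every $m$, both $\lambda_i^{(2)}$ and $\lambda_j^{(2)}$ lie in $(0,\min\{1,y\}]$. Thus $d:=|\lambda_i^{(2)}-\lambda_j^{(2)}|<\min\{1,y\}$, and \eqref{eq:chord} yields $-1/2<f[x,y]\,d<1/e<1/2$.
\end{proof}

\begin{remark}
Theorem \ref{thm:main} implies \cite[Theorem 4]{SWT} together with its constant, in the form $r_j\le C\epsilon$. Indeed, $C\ge1/2$ whenever the gaps are defined, that is, whenever the ratios are not all equal. To see this, let $\ell_i$ be the largest ratio. Then $\gamma_i\le\ell_i-c^{-1}\le\ell_i(1-c^{-2})\le2\ell_i\log c$ and $\lambda_i^{(1)}\le1/\ell_i$. So the denominator in \eqref{eq:C} is at most $2\sqrt{\ell_i}\log c\le2\sqrt c\log c$.
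\end{remark}

\begin{remark}
By \eqref{eq:limit1}, no absolute constant smaller than $1/2$ is possible, even for $N=2$. In addition, $\epsilon_0$ has to depend on the spectra. Replacing $\bW_2$ by $\bW_2/4$ in Section \ref{sec:toy} turns $\bF$ into $\frac12(\bF+(\log2)\bS)$. By \eqref{eq:limit2}, we then have $r_1\to\frac12\log2$ as $\eta\to0$, however small $\epsilon$ is.
\end{remark}

\begin{remark}
The same proof applies to each point $\bS_p=\bT^p\bW_1$, $0<p<1$, of the geodesic, including $\bS=\bS_{1/2}$. For $h(x)=x^p$ and $x\le y$, we have $0\le h[x,y]\le y^{p-1}$, while $d<\min\{1,y\}\le y^{1-p}$. Hence, for sufficiently small $\epsilon$,
\[
\big\|\big(\bS_p-(\lambda_j^{(1)})^{1-p}(\lambda_j^{(2)})^p\,\I\big)\psi_j^{(1)}\big\|_2\le\epsilon.
\]
This is the estimate of \cite{KLT} for weakly common components, with constant $1$.
\end{remark}

\section{Conclusions}\label{sec:conc}

We derived the behavior of $\bF$ on both strictly and weakly common components from the single identity \eqref{eq:identity}. The identity reduces the main theorem of \cite{SWT} to the scalar inequality \eqref{eq:chord}. It also addresses a concern raised in \cite[Remark 1]{SWT}, namely that the constant \eqref{eq:C} is large for kernels of nearly low rank. Small eigenvalues can shrink the admissible range of $\epsilon$, but within that range the constant is at most $1/2$.

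\begin{thebibliography}{9}

\bibitem{AST}
A.~Arbel, S.~Steinerberger, and R.~Talmon.
Complex interpolation of matrices with an application to multi-manifold learning.
arXiv:2604.14118, 2026.

\bibitem{B}
R.~Bhatia.
\emph{Matrix Analysis}.
Springer, 1997.

\bibitem{CSKT}
D.~Cohen, T.~Shnitzer, Y.~Kluger, and R.~Talmon.
Few-sample feature selection via feature manifold learning.
In \emph{Proceedings of the 40th International Conference on Machine Learning}, PMLR 202:6296--6319, 2023.

\bibitem{CL}
R.~R. Coifman and S.~Lafon.
Diffusion maps.
\emph{Appl. Comput. Harmon. Anal.}, 21:5--30, 2006.

\bibitem{GM}
P.~Grover and P.~Mishra.
Perturbation bounds for the Mostow and the bipolar decompositions.
arXiv:1704.00122, 2017.

\bibitem{KLT}
O.~Katz, R.~R. Lederman, and R.~Talmon.
Spectral flow on the manifold of SPD matrices for multimodal data processing.
arXiv:2009.08062.

\bibitem{SWT}
T.~Shnitzer, H.-T. Wu, and R.~Talmon.
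Spatiotemporal analysis using Riemannian composition of diffusion operators.
arXiv:2201.08530, January 2022.
All statement numbers and comments in the present paper refer to this version.

\end{thebibliography}

\appendix
\section{Additional Statements}\label{app}

Nothing in this appendix is needed for Theorem \ref{thm:main}. The identity \eqref{eq:identity} also gives explicit bounds that involve only one pair of eigenvectors and require no smallness assumption.

\begin{proposition}\label{prop:global}
With the notation of Theorem \ref{thm:identity} and \eqref{eq:eigs}, set $\delta=\|\psi^{(1)}-\psi^{(2)}\|_2$ and $\rho=\|\bW_2^{-1/2}(\bW_2-\lambda^{(2)}\I)\|$. Then
\begin{align}
\big\|(\bS-\lambda^{(\bS)}\I)\psi^{(1)}\big\|_2&\le\ell^{-1/2}\rho\,\delta,\label{eq:globalS}\\
\big\|(\bF-\lambda^{(\bF)}\I)\psi^{(1)}\big\|_2&\le\tfrac12\max\big\{1,\ \ell^{-1/2}\log(1/\ell)\big\}\,\rho\,\delta.\label{eq:globalF}
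\end{align}
\end{proposition}

\begin{proof}
The matrix $\bM=\bW_2^{1/2}\bW_1^{-1}\bW_2^{1/2}$ is SPD, and $g(\bT)=\bW_2^{1/2}g(\bM)\bW_2^{-1/2}$. As $\|\bW_2\|\le1$, the right-hand side of \eqref{eq:identity} has norm at most $\rho\,\delta\sup_{x>0}|g(x)|$. For $\bS$, we have $0<g(x)=1/(\sqrt x+\sqrt\ell)\le\ell^{-1/2}$. For $\bF$, apply \eqref{eq:chord} to the points $x$ and $\ell$. The larger of the two is at least $\ell$, and $\max\{f(y),0\}/y$ is nonincreasing in $y$. Hence $-1/2\le g(x)\le\max\{f(\ell),0\}/\ell$, which gives \eqref{eq:globalF}.
\end{proof}

In particular, in the setting \eqref{eq:setting} with ratios in $[c^{-1},c]$, we have for \emph{every} $\epsilon$ that
\[
r_j\le\frac{\max\{1,\sqrt c\,\log c\}}{2\min_i\sqrt{\lambda_i^{(2)}}}\;\epsilon.
\]

\begin{remark}
In \cite[Theorem 3]{SWT}, the bound \eqref{eq:globalS} is stated for small $\delta$ with $\|\bW_2-\lambda^{(2)}\I\|$ in place of $\rho$. The argument there estimates the norm of $(\bT^{1/2}+\sqrt\ell\,\I)^{-1}$ by its largest eigenvalue, although this matrix need not be normal. That version fails for SPD matrices of norm one, which is the generality in which it is argued. For the leading eigenvectors in Section \ref{sec:toy}, it would give $\|(\bS-\I)\psi^{(1)}\|_2\le\delta\le\theta$. By \eqref{eq:limit2}, however, the left-hand side tends to $1$ as $\eta\to0$.

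Letting the smallness of $\delta$ depend on the spectra does not repair the statement. Fix a pair as above whose residual exceeds $\delta$. By \eqref{eq:identity}, the matrix $\bG=(\bT^{1/2}+\I)^{-1}(\bW_2-\I)$ satisfies $\|\bG w\|_2>1$ for some unit vector $w\in\mathbb{R}^2$. On $\mathbb{R}\oplus\mathbb{R}^2$, consider $1\oplus\bW_1$ and $\bQ_t(1\oplus\bW_2)\bQ_t^\top$, where $\bQ_t$ rotates the plane spanned by $(1,0)$ and $(0,w)$ by the angle $t$. Take $\psi^{(1)}=(1,0)$ and $\psi^{(2)}=\bQ_t\psi^{(1)}$. By \eqref{eq:identity} and continuity, the residual divided by $\delta$ tends to $\|\bG w\|_2>1$ as $t\to0$, whereas the stated bound on this quotient is $1-\eta$. Inequality \eqref{eq:globalS} is a valid replacement under the same hypotheses.
\end{remark}

\end{document}
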